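\documentclass[12pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm, enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ga}{\mathbf{\Gamma}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\title{On the number of low rank cases needed to determine a high rank case of Hermitian random matrix models with external source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Baik and Wang expressed the normalized gap probabilities of a $d\times d$ Hermitian matrix model with external source of rank $m$ through rank one models with the same weight in $m$ different dimensions.
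We show that $\lfloor \log_2 m\rfloor+1$ dimensions suffice if derivatives in the source are allowed, and that no formula which is continuous in its inputs and valid for all gap sets can use fewer.
More generally, for every weight we find all families of models from which such a formula exists: the intervals $(d-l,\,2(d-l)+r]$, taken over the members of dimension $l\le d$ and rank $r$, must cover $1,\dots,m$.
The lower bound comes from an ensemble with a single hole.
We also show that $m^2$ rank one values are necessary, and that the same covering condition decides when convergence of small corners of unitary ensembles forces convergence of the $m\times m$ corner as $d\to\infty$.
\end{abstract}

\section{Introduction}

This paper asks how much low rank information is needed to compute a Hermitian random matrix model with external source of rank $m$.
Baik and Wang \cite{BW, BW2} showed that the model of dimension $d$ is given by a determinant built from the rank one models of dimensions $d,d-1,\dots,d-m+1$.
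We show that all of these can be discarded except those of dimensions $d,d-1,d-3,d-7,\dots$, and that this is as far as one can go with a continuous formula.
The main result is a complete description of the families of models, of any ranks and dimensions, to which the rank $m$ model can be reduced in this way.

\bigskip

Here are the definitions.
A \emph{weight} is a nonnegative piecewise continuous function $W$ on $\R$ which is positive on some interval and satisfies $\int e^{c|x|}W(x)dx<\infty$ for all $c$.
For $1\le r\le l$ and $b=(b_1,\dots,b_r)$, let $B$ be the $l\times l$ matrix $\diag(b_1,\dots,b_r,0,\dots,0)$ and put
\begin{equation}\label{eq:Z}
	Z_l(b;W):=\int \det(W(M))\,e^{\Tr(BM)}dM,
	\qquad \psi_l(b;W):=\frac{Z_l(b;W)}{Z_l(0;W)},
\end{equation}
the integral being over $l\times l$ Hermitian matrices.
For a Borel set $E\subset\R$ and $s\in\C$, let $W_{E,s}:=(1-s\chi_E)W$. As in \cite{BW}, set
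\begin{equation}\label{eq:E}
	\fE_l(b;E;s):=\frac{Z_l(b;W_{E,s})}{Z_l(b;W)},\qquad
	\bar\fE_l(b;E;s):=\frac{\fE_l(b;E;s)}{\fE_l(0;E;s)}=\frac{\psi_l(b;W_{E,s})}{\psi_l(b;W)}.
\end{equation}
Thus, for real $b$, $\fE_l(b;E;1)$ is the probability that the model with source $B$ has no eigenvalue in $E$.
Whenever $\bar\fE_l$ appears, we assume that $\fE_l(0;E;s)\ne0$.

Let $\ga_j(a):=\int p_j(x)e^{ax}W(x)dx$, where $p_j$ are the orthonormal polynomials for $W$.
Throughout, $1\le m\le d$. The identity of Baik and Wang states that, for distinct non-zero real $a_1,\dots,a_m$,
\begin{equation}\label{eq:BW}
	\bar\fE_d(a_1,\dots,a_m;E;s)
	=\frac{\det\big[\ga_{d-j}(a_k)\bar\fE_{d-j+1}(a_k;E;s)\big]_{j,k=1}^m}{\det\big[\ga_{d-j}(a_k)\big]_{j,k=1}^m}.
\end{equation}
Our first result is a formula of the same shape with only $\lfloor\log_2m\rfloor+1$ dimensions.

\begin{thm}\label{thm:dyadic}
Let $j^*$ denote the largest power of $2$ not exceeding $j$. For distinct non-zero real $a_1,\dots,a_m$,
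\begin{equation}\label{eq:dyadic}
	\bar\fE_d(a_1,\dots,a_m;E;s)
	=\frac{\det\Big[\partial_{a_k}^{\,j-j^*}\big(\ga_{d-j^*}(a_k)\,\bar\fE_{d-j^*+1}(a_k;E;s)\big)\Big]_{j,k=1}^m}
	{\det\Big[\partial_{a_k}^{\,j-j^*}\ga_{d-j^*}(a_k)\Big]_{j,k=1}^m}.
\end{equation}
\end{thm}

To say in what sense this is optimal, we allow inputs of every rank and dimension.
By the \emph{case} $(l,r)$, $1\le r\le l$, we mean the function $\bar\fE_l(b_1,\dots,b_r;E;s)$ of $b$.
It \emph{converges} along a sequence $(E_N,s_N)$ if the entire functions $\psi_l(b;W)\bar\fE_l(b;E_N;s_N)$ converge locally uniformly in $\C^r$.
This implies that $\bar\fE_l$ and all of its derivatives converge at every real $b$.
We say that the case $(l,r)$ \emph{covers} the integer $n$ if
\begin{equation}\label{eq:cover}
	0\le d-l<n\le 2(d-l)+r.
\end{equation}

The main result is the following.

\begin{thm}\label{thm:main}
Fix a weight $W$, distinct non-zero real numbers $a_1,\dots,a_m$, and a finite or infinite family $\cD$ of cases. The following are equivalent.
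\begin{enumerate}[label=(\alph*)]
\item Each of $1,\dots,m$ is covered by a case in $\cD$.
\item For all $E$ and all sufficiently small $s$, $\bar\fE_d(a_1,\dots,a_m;E;s)$ is a polynomial in finitely many values, at real points, of the cases in $\cD$ and their derivatives in $b$. Here the polynomial and the points do not depend on $E$ and $s$.
\item The numbers $\bar\fE_d(a_1,\dots,a_m;E_N;s_N)$ converge for every sequence $(E_N,s_N)$ along which all cases in $\cD$ converge.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:log}
Among the families of cases of rank at most $r$ which satisfy (b) or (c), the least possible number of different dimensions is $\lceil\log_2(1+m/r)\rceil$. For $r=1$ this equals $\lfloor\log_2m\rfloor+1$.
\end{cor}

The necessity of (a) follows from examples in which all cases that fail to cover one integer are blind to a change in the rank $m$ case.

\begin{thm}\label{thm:example}
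Let $1\le n\le m$ and let $a=(a_1,\dots,a_m)$ have non-zero real entries.
\begin{enumerate}[label=(\roman*)]
\item For every weight $W$ there are two sequences $E_N^+$, $E_N^-$ of finite unions of intervals such that every case converges along $(E_N^\pm,1)$. The two limits coincide for every case which does not cover $n$, but the limits of $\bar\fE_d(a;E_N^\pm;1)$ are different positive numbers. If $W>0$ on all of $\R$, their ratio can be made as large as we wish.
\item There are two fixed finite unions of intervals $E^+$, $E^-$ and a sequence of weights along which all gap probabilities $\fE_l(b;E^\pm;1)$, $b$ real, tend to positive limits. The two limits coincide for every case which does not cover $n$, but the limits of $\fE_d(a;E^\pm;1)$ are different.
\end{enumerate}
\end{thm}

Part (i) applies, for instance, to $W=e^{-dV}$ with sources of order $d$, which is the scaling of spiked models. Part (ii) shows that the obstruction is not caused by dividing by small probabilities in \eqref{eq:E}.

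Both \eqref{eq:BW} and \eqref{eq:dyadic} use $m^2$ rank one numbers. This count cannot be lowered by any formula, continuous or not.

\begin{thm}\label{thm:values}
Fix a weight $W$ and distinct non-zero real $a_1,\dots,a_m$.
Consider a finite list of quantities $\partial_b^q\bar\fE_l(b;E;1)$, each with its own $l\ge1$, $q\ge0$ and $b\in\R$.
Suppose that for some $k$, fewer than $m$ of them have $b=a_k$.
Then there are two finite unions of intervals $E$ which give the same value to every quantity in the list, and different values to $\bar\fE_d(a_1,\dots,a_m;E;1)$.
\end{thm}

In particular, a formula in finitely many rank one values with no derivatives needs $m$ dimensions, as in \eqref{eq:BW}.

The covering condition also governs the limit of large dimension.
Let $M_l(W)$ be the $l\times l$ random Hermitian matrix with density proportional to $\det(W(M))$.
The rank $r$ function $\psi_l$ is the Laplace transform of its upper left $r\times r$ corner.

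\begin{thm}\label{thm:corner}
Fix $m$ and a set $\mathcal K$ of pairs of integers $(k,r)$ with $r\ge1$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For each $n=1,\dots,m$ there is $(k,r)\in\mathcal K$ with $0\le k<n\le 2k+r$.
\item For all weights $W_N$ and all $d_N\to\infty$, if the $r\times r$ corner of $M_{d_N-k}(W_N)$ converges in distribution for every $(k,r)\in\mathcal K$, then so does the $m\times m$ corner of $M_{d_N}(W_N)$.
\end{enumerate}
\end{thm}

So the convergence of a single diagonal entry in $\lfloor\log_2m\rfloor+1$ suitable dimensions forces the convergence of the whole $m\times m$ corner, and no smaller set of shifts $k$ has this property.

The identity \eqref{eq:BW} was first proved in \cite{BW2} from a formula of Baik \cite{Baik} for the correlation kernel, and then in \cite{BW} from the discrete KP hierarchy.
Baik's formula was recently recovered in \cite{GKM} from a general reduction of multiple orthogonal polynomials to ordinary ones.
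Determinants of the same type give averages of inverse characteristic polynomials \cite{BDS, SF}.
It is a familiar idea to rewrite such expressions in terms of two consecutive orthogonal polynomials; see \cite{SF} and the proof in \cite{Baik}.
This introduces norms or coefficients of the polynomials, which for the weight $W_{E,s}$ are further unknown functions of $E$ and $s$.
Theorem~\ref{thm:dyadic} is an elementary use of the three-term recurrence, arranged so that no such unknown enters.
Our examples rely on the particle--hole duality of discrete orthogonal polynomial ensembles \cite{Borodin, dBS}.
We do not know of an earlier lower bound on the number of dimensions in \eqref{eq:BW}.

\begin{rmk}
The lower bounds concern formulas valid for all finite unions of intervals $E$. We make no claim about formulas restricted to, say, half-lines.
Also, continuity cannot be dropped from Corollary~\ref{cor:log}: if one may divide by quantities depending on $E$ and $s$, then two dimensions suffice (Remark~\ref{rmk:division}).
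\end{rmk}

\section{Proof}

We write $\Delta(x):=\prod_{i<j}(x_i-x_j)$ and
\begin{equation*}
	I_l(b;\lambda):=\int_{U(l)}e^{\Tr(BU\diag(\lambda)U^*)}dU,
\end{equation*}
where $dU$ is the Haar probability measure. The Harish-Chandra--Itzykson--Zuber formula gives the Schur expansion (see \cite[Section 2]{BW})
\begin{equation}\label{eq:Schur}
	I_l(b;\lambda)=\sum_{\ell(\kappa)\le r}s_\kappa(b)s_\kappa(\lambda)\prod_{q=1}^l\frac{(l-q)!}{(\kappa_q+l-q)!},\qquad b\in\C^r.
\end{equation}
For a positive measure $\mu$ with infinite support and all exponential moments, put
\begin{equation}\label{eq:Zmu}
	Z_l(b;\mu):=\frac1{l!}\int_{\R^l}I_l(b;\lambda)\Delta(\lambda)^2\prod_{i=1}^ld\mu(\lambda_i),\qquad
	\psi_l(b;\mu):=\frac{Z_l(b;\mu)}{Z_l(0;\mu)}.
\end{equation}
For $d\mu=Wdx$ this agrees with \eqref{eq:Z} up to a factor depending only on $l$, which cancels in every ratio that we use.
Note that $\psi_l$ is unchanged when $\mu$ is multiplied by a constant.
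If measures supported in a fixed compact set converge weakly, then their functions $Z_l$ converge locally uniformly in $b$.

Let $P_j$ be the monic orthogonal polynomials for $\mu$, let $h_j:=\int P_j^2d\mu$, and set
\begin{equation*}
	g_l(a):=\frac1{h_{l-1}}\int P_{l-1}(x)e^{ax}d\mu(x),\qquad l\ge1.
\end{equation*}
We use two formulas from \cite[Section 2.3]{BW}:
\begin{equation}\label{eq:det}
	g_l(a)=\frac{a^{l-1}}{(l-1)!}\psi_l(a),\qquad
	\Delta(b)\psi_l(b_1,\dots,b_r)=\det\big[b_j^{r-i}\psi_{l-i+1}(b_j)\big]_{i,j=1}^r.
\end{equation}
They hold for every $\mu$ as above. Indeed, the Harish-Chandra--Itzykson--Zuber formula, Andr\'eief's identity and orthogonality show that $Z_l(b;\mu)$ is a constant multiple of $\det[g_{l-i+1}(b_j)]/(\Delta(b)\prod_jb_j^{l-r})$, and the constants are found by letting $b\to0$.

\subsection{Lowering the dimension by differentiation}

The three-term recurrence $xP_{l-1}=P_l+\beta_lP_{l-1}+\frac{h_{l-1}}{h_{l-2}}P_{l-2}$ gives
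\begin{equation}\label{eq:rec}
	g_l'=g_{l-1}+\beta_lg_l+\frac{h_l}{h_{l-1}}g_{l+1},\qquad l\ge2.
\end{equation}
What matters is that the coefficient of $g_{l-1}$ does not depend on $\mu$.
Say that a function has \emph{type} $(i,j)$, $i\le j$, if it equals $g_i$ plus a linear combination of $g_{i+1},\dots,g_j$.
By \eqref{eq:rec}, if $u$ has type $(i,j)$ with $i\ge2$, then $u'$ has type $(i-1,j+1)$.

If the case $(l,r)$ covers $n$, then by \eqref{eq:cover} we can write
\begin{equation}\label{eq:pq}
	n=d-l+p+q,\qquad 1\le p\le r,\quad 0\le q\le d-l.
\end{equation}

\begin{prop}\label{prop:rows}
Suppose that each $n=1,\dots,m$ is covered by a case $(l_n,r_n)$, and choose $p_n,q_n$ as in \eqref{eq:pq}. If $u_n$ has type $(l_n-p_n+1,l_n)$, then
\begin{equation}\label{eq:rows}
	\det\big[u_n^{(q_n)}(a_k)\big]_{n,k=1}^m=\frac{\Delta(a)\prod_{k}a_k^{d-m}}{\prod_{n=1}^m(d-n)!}\,\psi_d(a_1,\dots,a_m).
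\end{equation}
Moreover, for $1\le p\le l$ the function
\begin{equation}\label{eq:G}
	G_{l,p}(a):=\frac{a^{l-p}}{(l-p)!}\,\big[t_1^{p-1}t_2^{p-2}\cdots t_{p-1}\big]\Big(\Delta(t,a)\,\psi_l(t,a)\Big)
\end{equation}
has type $(l-p+1,l)$. Here $t=(t_1,\dots,t_{p-1})$, and the square bracket extracts a Taylor coefficient at $t=0$.
\end{prop}

\begin{proof}
We have $l_n-p_n+1-q_n=d-n+1\ge1$ and $l_n+q_n\le d$. Hence $u_n^{(q_n)}$ has type $(d-n+1,d)$.
Row operations reduce the left-hand side of \eqref{eq:rows} to $\det[g_{d-n+1}(a_k)]$, and \eqref{eq:rows} follows from \eqref{eq:det}.

Next, write $\Delta(t,a)\psi_l(t,a)$ as the $p\times p$ determinant in \eqref{eq:det}, and extract the coefficient of $t_j^{p-j}$ in column $j<p$.
The resulting $(i,j)$ entry is $0$ for $i<j$ and $1$ for $i=j$.
Expanding along the last column, we obtain $\psi_{l-p+1}(a)$ plus a linear combination of $a^{p-i}\psi_{l-i+1}(a)$, $i<p$.
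The first formula in \eqref{eq:det} now gives the type of $G_{l,p}$.
\end{proof}

\begin{rmk}\label{rmk:division}
If $g_{l-1}$ and $g_l$ are known, then $\beta_l$ and $h_l/h_{l-1}$ can be read off from the coefficients of $a^{l-1}$ and $a^l$ in \eqref{eq:rec}. One then finds $g_{l+1}$ by dividing by $h_l/h_{l-1}$.
So, for positive measures, the rank one functions in dimensions $d-m+1$ and $d-m+2$ determine $\psi_d(a_1,\dots,a_m)$.
By Theorem~\ref{thm:main}, they do not determine it continuously when $m\ge3$.
\end{rmk}

\subsection{An ensemble with one hole}

Fix $1\le n\le m\le d$. Let $T=\{t_0,\dots,t_d\}$ consist of $d+1$ distinct real numbers, and split it into
\begin{equation*}
	X:=\{t_0,\dots,t_n\},\qquad Y:=\{t_{n+1},\dots,t_d\}.
\end{equation*}
Let $J$ be a compact interval of positive length. For $w\in(0,\infty)^{n+1}$ and $\epsilon>0$, define
\begin{equation}\label{eq:mu}
	\mu^w_\epsilon:=\frac1\epsilon\sum_{y\in Y}\delta_y+\sum_{i=0}^nw_i\delta_{t_i}+\epsilon\,\chi_J(x)dx.
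\end{equation}
As $\epsilon\to0$, the eigenvalues fill first $Y$, then $X$, and only then $J$. In dimension $d$ they leave exactly one point of $X$ empty. We will change the law of this hole without changing its moments of order less than $n$.

Put $\tau(z):=\prod_{t\in T}(z-t)$, and define the dual weights $\pi_i$ by
\begin{equation}\label{eq:dual}
	\pi_iw_i\,\tau'(t_i)^2=1,\qquad 0\le i\le n.
\end{equation}

\begin{prop}\label{prop:limit}
For each $l$ there is an integer $e_l$, independent of $w$, such that $\epsilon^{e_l}Z_l(b;\mu_\epsilon^w)$ converges as $\epsilon\to0$, locally uniformly in $b$, to a function $Z_l^w(b)$.
This function is the integral of $I_l(b;\lambda)$ against a non-zero finite positive measure on configurations of distinct points of $T\cup J$.
For $l\le d-n$ it does not depend on $w$. For $l>d$ it depends on $w$ only through $\prod_iw_i$. For $d-n<l\le d$,
\begin{equation}\label{eq:holes}
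	Z_l^w(b)=\Delta(T)^2\Big(\prod_{i=0}^nw_i\Big)\sum_{\substack{H\subset X\\ |H|=d+1-l}}I_l(b;T\setminus H)\,\Delta(H)^2\prod_{t_i\in H}\pi_i.
\end{equation}
\end{prop}

\begin{proof}
Insert \eqref{eq:mu} into \eqref{eq:Zmu}. The result is a Laurent polynomial in $\epsilon$, and each atom is used at most once because of the factor $\Delta(\lambda)^2$. We let $Z_l^w$ be the coefficient of the lowest power.

For $l\le d-n$ the lowest power comes from configurations inside $Y$.
For $l>d$ it comes from configurations which use all atoms together with $l-d-1$ points of $J$.
In the remaining range it comes from the configurations $T\setminus H$ with $H\subset X$, which have weight $\Delta(T\setminus H)^2\prod_{t_i\in X\setminus H}w_i$. Now \eqref{eq:holes} follows from \eqref{eq:dual} and
\begin{equation*}
	\Delta(T\setminus H)^2=\frac{\Delta(T)^2\Delta(H)^2}{\prod_{t\in H}\tau'(t)^2}.\qedhere
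\end{equation*}
\end{proof}

Let $\omega_i:=\prod_{j\le n,\,j\ne i}(t_i-t_j)^{-1}$, $0\le i\le n$, be the coefficients of the $n$th divided difference on $X$. Then
\begin{equation}\label{eq:divdiff}
	\sum_{i=0}^n\omega_it_i^q=0\quad(0\le q<n),\qquad \sum_{i=0}^n\omega_it_i^n=1.
\end{equation}
In particular, both signs occur among the $\omega_i$. So the function $\theta\mapsto\prod_i(|\omega_i|+\theta\omega_i)$ is positive on $(-1,1)$ and vanishes at $\pm1$.
Choose $-1<\theta^-<\theta^+<1$ at which it takes the same value. We may take $\theta^\pm$ as close to $\pm1$ as we wish. Set
\begin{equation}\label{eq:pi}
	\pi_i^\pm:=|\omega_i|+\theta^\pm\omega_i.
\end{equation}
Let $w^\pm$ be given by \eqref{eq:dual}, and write $\mu_\epsilon^\pm$ and $Z_l^\pm$ for the corresponding objects. By construction, $\prod_iw_i^+=\prod_iw_i^-$.

\begin{prop}\label{prop:blind}
If the case $(l,r)$ does not cover $n$, then $Z_l^+(b)=Z_l^-(b)$ for all $b\in\C^r$.
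\end{prop}

\begin{proof}
For $l\le d-n$ and for $l>d$ this is contained in Proposition~\ref{prop:limit}.
Otherwise $0\le d-l<n$, and the assumption means that $2(d-l)+r<n$. Put $j:=d+1-l$.
By \eqref{eq:Schur} and \eqref{eq:holes}, it is enough to show that
\begin{equation}\label{eq:sum}
	\sum_{H\subset X,\ |H|=j}s_\kappa(T\setminus H)\,\Delta(H)^2\prod_{t_i\in H}\pi_i
\end{equation}
is the same for $\pi^+$ and $\pi^-$ whenever $\kappa$ has at most $r$ parts.

Write $H=\{x_1,\dots,x_j\}$. The complete symmetric functions of $T\setminus H$ are the Taylor coefficients of $\prod_{i=1}^j(1-x_iz)/\prod_{t\in T}(1-tz)$, so they have degree at most one in each $x_i$.
By the $r\times r$ Jacobi--Trudi determinant, $s_\kappa(T\setminus H)=f(x_1,\dots,x_j)$ for a symmetric polynomial $f$ of degree at most $r$ in each variable.
Thus \eqref{eq:sum} equals $\frac1{j!}\int f(x)\Delta(x)^2d\pi^{\otimes j}(x)$, where $\pi:=\sum_i\pi_i\delta_{t_i}$.
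The integrand has degree at most $r+2(j-1)<n$ in each variable.
By \eqref{eq:divdiff} and \eqref{eq:pi}, the measures $\pi^+$ and $\pi^-$ have the same moments of order less than $n$.
\end{proof}

We turn to the rank $m$ case. Let $a=(a_1,\dots,a_m)$, write $I_i:=I_d(a;T\setminus\{t_i\})$, and put
\begin{equation*}
	S_0:=\sum_{i=0}^n|\omega_i|I_i,\qquad S_1:=\sum_{i=0}^n\omega_iI_i.
\end{equation*}
By \eqref{eq:holes}, there is a constant $C>0$, the same for both signs, such that
\begin{equation}\label{eq:top}
	Z_d^\pm(a)=C\,(S_0+\theta^\pm S_1),\qquad Z_d^\pm(0)=C\sum_{i=0}^n|\omega_i|.
\end{equation}

\begin{prop}\label{prop:sees}
Let $a_1,\dots,a_m$ be real and non-zero. Then $T$ can be chosen so that $|S_1|/S_0$ is arbitrarily close to $1$. Moreover, every open interval contains a set $T$ for which $S_1\ne0$.
\end{prop}

\begin{proof}
Set $a_0:=0$ and $a_i:=0$ for $i>m$. Take $t_i:=Ra_i+i$ for $0\le i\le d$; these points are distinct for large $R$. By Laplace's method,
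\begin{equation*}
	\lim_{R\to\infty}\frac1R\log I_i=\max_{U\in U(d)}\Tr(AU\Lambda_iU^*),
\end{equation*}
where $A:=\diag(a_1,\dots,a_d)$ and $\Lambda_i:=\diag(a_j:0\le j\le d,\ j\ne i)$.
For $i=0$ the maximum is $|a|^2:=\sum_ka_k^2$.
For $1\le i\le n$, the Cauchy--Schwarz inequality bounds it by $|a|(|a|^2-a_i^2)^{1/2}$, which is smaller because $n\le m$.
Each $1/\omega_i$ is a non-zero polynomial in $R$. Hence the term $i=0$ dominates both sums, and $|S_1|/S_0\to1$.

It follows that $\Delta(t_0,\dots,t_n)S_1$, which is an entire function of $(t_0,\dots,t_d)$, is not identically zero. So it cannot vanish on a non-empty open subset of $\R^{d+1}$. This gives the second claim.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:dyadic}]
Both sides of \eqref{eq:dyadic} are rational in $s$, so we may assume $0\le s<1$.
Apply Proposition~\ref{prop:rows} with $l_n=d-n^*+1$, $p_n=1$, $q_n=n-n^*$ and $u_n=g_{l_n}$. This is allowed because $n-n^*\le n^*-1$.
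Divide \eqref{eq:rows} for $W_{E,s}$ by \eqref{eq:rows} for $W$, whose right-hand side is non-zero.
By \eqref{eq:E} and \eqref{eq:det},
\begin{equation*}
	\ga_{l-1}(a)=c_l\,g_l(a;W),\qquad \ga_{l-1}(a)\bar\fE_l(a;E;s)=c_l\,g_l(a;W_{E,s})
\end{equation*}
with the same non-zero constant $c_l$. These constants cancel, and we obtain \eqref{eq:dyadic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
(i) Let $K$ be a compact interval on which $W>0$. Choose $T\subset K$ with $S_1\ne0$, and take $J=K$.

Every finite positive measure $\mu$ on $K$ is a weak limit of multiples of $W\chi_Fdx$, with $F\subset K$ a finite union of intervals.
To see this, partition $K$ into short intervals $K_i$, choose $\eta>0$ with $\eta\mu(K_i)\le\int_{K_i}W$ for all $i$, and let $F\cap K_i$ be an interval of $W$-mass $\eta\mu(K_i)$.
Hence there are such sets $F_N^\pm$ with
\begin{equation*}
	\big|\psi_l(b;W\chi_{F_N^\pm})-\psi_l(b;\mu^\pm_{1/N})\big|\le\frac1N\qquad\text{for } l\le N,\ b\in\C^l,\ |b|\le N.
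\end{equation*}
Let $E_N^\pm:=\R\setminus F_N^\pm$. By \eqref{eq:E} and Proposition~\ref{prop:limit},
\begin{equation*}
	\psi_l(b;W)\,\bar\fE_l(b;E_N^\pm;1)\to Z_l^\pm(b)/Z_l^\pm(0)
\end{equation*}
locally uniformly, for every case. By Proposition~\ref{prop:blind}, the limits agree for the cases which do not cover $n$.
By \eqref{eq:top}, the limits of $\bar\fE_d(a;E_N^\pm;1)$ are positive and have ratio
\begin{equation*}
	\frac{S_0+\theta^+S_1}{S_0+\theta^-S_1}\ne1.
\end{equation*}
If $W>0$ on $\R$, we may choose $T$ before $K$. Taking $|S_1|/S_0$ close to $1$ and $\theta^\pm$ close to $\pm1$ makes this ratio, or its reciprocal, arbitrarily large.

(ii) Choose $T$ with $S_1\ne0$, and let $\delta>0$ be less than half of the smallest distance between its points.
Let $E^\pm$ be the union of the intervals $(t_i,t_i+\delta)$ over those $i\le n$ for which $w_i^\pm<w_i^\mp$. Take $J$ disjoint from $E^+\cup E^-$.
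For $0<\eta<\delta$, let $W_{\epsilon,\eta}$ be the step function obtained by adding to $\epsilon\chi_J$
\begin{itemize}
\item the mass $1/\epsilon$, spread uniformly on $(y-\eta,y)$, for each $y\in Y$;
\item the mass $\min(w_i^+,w_i^-)$, spread uniformly on $(t_i-\eta,t_i)$, and the mass $|w_i^+-w_i^-|$, spread uniformly on $(t_i,t_i+\eta)$, for each $i\le n$.
\end{itemize}
Put $w_i^*:=\max(w_i^+,w_i^-)$. As $\eta\to0$, we have $W_{\epsilon,\eta}dx\to\mu_\epsilon^{w^*}$ and $(1-\chi_{E^\pm})W_{\epsilon,\eta}dx\to\mu_\epsilon^\pm$ weakly.
Take $\epsilon=1/N$ and let $\eta=\eta_N$ tend to $0$ fast enough. Then for all $l$ and all real $b$,
\begin{equation*}
	\fE_l(b;E^\pm;1)\to Z_l^\pm(b)/Z_l^{w^*}(b)>0.
\end{equation*}
The claim follows from Proposition~\ref{prop:blind} and \eqref{eq:top}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a), and let $0\le s<1$. Apply \eqref{eq:rows} to $W_{E,s}$ with $u_n=G_{l_n,p_n}$.
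By \eqref{eq:G} and \eqref{eq:E}, the entry $u_n^{(q_n)}(a_k)$ is a linear combination of finitely many derivatives of the case $(l_n,r_n)$ at $(0,\dots,0,a_k)$. Its coefficients do not depend on $E$ and $s$.
The right-hand side of \eqref{eq:rows} is a fixed non-zero multiple of $\bar\fE_d(a;E;s)$. This gives a polynomial identity for $0\le s<1$.

For fixed $E$, both sides of any such identity are rational in $s$. So if it holds on an interval of $s$, it holds for every $s\in\C$ at which its terms are defined. This proves (b), and it also shows that (b) implies (c).

Finally, suppose that some $n\le m$ is not covered by $\cD$. Take $s_N=1$, and let $E_N$ alternate between $E_N^+$ and $E_N^-$ of Theorem~\ref{thm:example}(i). Then every case in $\cD$ converges, but $\bar\fE_d(a;E_N;1)$ does not. So (c) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Let $k_i:=(2^i-1)r$, so that $k_{i+1}=2k_i+r$. There are exactly $\lceil\log_2(1+m/r)\rceil$ indices $i\ge0$ with $k_i<m$.
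For these $i$, the case of dimension $d-k_i$ and rank $\min(r,d-k_i)$ covers every $n$ with $k_i<n\le\min(k_{i+1},m)$. This gives the upper bound.
Conversely, if a case $(l,r')$ with $r'\le r$ covers $k_i+1$, then $d-l\le k_i$, and so $2(d-l)+r\le k_{i+1}$. Hence the integers $k_i+1\le m$ must be covered by cases of different dimensions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
We may assume $k=1$. Let $\mathcal B$ be the set consisting of $0$, the $a_j$, and the points $b$ in the list.
Let $L$ be an integer larger than $2d$ and than every $2l+q$ from the list. Let $K$ be a compact interval on which $W$ is continuous and positive.
For a finite union of intervals $F\subset K$, put
\begin{equation*}
	v_b(F):=\Big(\int_Fx^ie^{bx}W(x)dx\Big)_{i=0}^L\in\R^{L+1},\qquad v(F):=(v_b(F))_{b\in\mathcal B}.
\end{equation*}

The range of $v$ contains a non-empty open set $\Omega$.
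Indeed, the $\nu:=(L+1)|\mathcal B|$ functions $x^ie^{bx}$ are linearly independent on $K$, so their evaluation matrix at suitable interior points $z_1,\dots,z_\nu$ is invertible.
For small $\delta>0$, the map $y\mapsto v\big(\bigcup_j[z_j-\delta,y_j]\big)$ then has an invertible derivative at $y=z$.

Take $E=\R\setminus F$, and restrict to a non-empty slice of $\Omega$ on which $v_0$ is constant. This fixes all the relevant $P_j$ and $h_j$ for the measure $W\chi_Fdx$.
By \eqref{eq:E} and \eqref{eq:det}, on this slice each listed quantity with $b=0$ is constant, and each one with $b\ne0$ is a linear function of $v_b$. Also
\begin{equation*}
	\bar\fE_d(a;E;1)=c\,\det[Qv_{a_1},\dots,Qv_{a_m}],
\end{equation*}
where $c\neq0$ is a constant and $Q$ is the $m\times(L+1)$ matrix whose $j$th row lists the coefficients of $P_{d-j}/h_{d-j}$. The matrix $Q$ has rank $m$.

Fewer than $m$ of the listed linear functions involve $v_{a_1}$. So they have a common zero $\xi\in\R^{L+1}$ with $Q\xi\ne0$.
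The polynomial $\det[Q\xi,Qv_{a_2},\dots,Qv_{a_m}]$ is not identically zero, so it is non-zero at some point of the slice.
At that point, add a small multiple of $\xi$ to $v_{a_1}$. This changes $\bar\fE_d(a;E;1)$ and none of the listed quantities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
The characteristic function of the $r\times r$ corner of $M_l(W)$, at a Hermitian matrix with eigenvalues $\xi\in\R^r$, is $\psi_l(\mathrm i\xi;W)$.
Also, the corners of any fixed size of a sequence of unitarily invariant matrices are tight as soon as the $(1,1)$ entries are. This follows by polarization, since $v^*Mv$ has the law of $M_{11}$ for every unit vector $v$.

Assume (a), and suppose that the corners indexed by $\mathcal K$ converge. We drop $N$ from the notation.
The condition for $n=1$ gives a pair with $k=0$, so the $m\times m$ corners of $M_d$ are tight. It remains to show that they have only one limit point.

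For each $n\le m$ choose $(k,r)\in\mathcal K$ as in (a), put $l=d-k$, and choose $p,q$ as in \eqref{eq:pq}, independently of $N$.
Fix distinct non-zero imaginary numbers $t_1,\dots,t_{p-1}$, so small that $\lim\psi_l(t)\ne0$. Put
\begin{equation*}
	f_n(a):=\frac{\psi_l(t,a)}{\psi_l(t)}\prod_{j=1}^{p-1}\Big(1-\frac a{t_j}\Big),\qquad u_n(a):=\frac{a^{l-p}}{(l-p)!}f_n(a).
\end{equation*}
For $p=1$ this means $f_n=\psi_l$. By assumption, $f_n$ converges locally uniformly on $\mathrm i\R$.
By \eqref{eq:det}, $u_n$ is the determinant $\det[g_{l-i+1}(b_j)]_{i,j=1}^p$ at $b=(t,a)$, divided by its leading principal minor of size $p-1$. So $u_n$ has type $(l-p+1,l)$.
Since $l-p-q=d-n$, formula \eqref{eq:rows} and Leibniz's rule give
\begin{equation*}
	\Delta(a)\psi_d(a)=\det\big[a_j^{m-n}\tilde f_n(a_j)\big]_{n,j=1}^m,\qquad
	\tilde f_n(a):=\sum_{i=0}^q\binom qi\frac{(d-n)!}{(d-n+i)!}\,a^if_n^{(i)}(a).
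\end{equation*}
The coefficients with $i\ge1$ tend to $0$. Hence $\tilde f_n$ converges to $\lim f_n$ in the sense of distributions on $\mathrm i\R$.
Testing against products of smooth functions of compact support, we see that the characteristic function of every limit point, multiplied by $\Delta(a)$, equals $\det[a_j^{m-n}\lim f_n(a_j)]$. This proves (b).

Conversely, suppose that (a) fails for some $n$. For each large $d$, use the ensemble with one hole with $t_i=(i+1)d$ for $0\le i\le n$, and with $Y$ and $J$ inside $[0,1/d]$.
The numbers $\hat\omega_i:=d^n\omega_i$ do not depend on $d$, so we can choose $\theta^\pm$ independently of $d$.
By Proposition~\ref{prop:limit}, $Z_l^\pm(b)/Z_l^\pm(0)$ is the Laplace transform of a unitarily invariant nonnegative $l\times l$ matrix $M_l^\pm$ with trace at most $(n+1)^2d+l/d$.
So for each fixed $k$, the $(1,1)$ entry of $M^\pm_{d-k}$ has bounded mean.
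We can therefore choose $d_N\to\infty$ along which all corners of all $M_{d-k}^\pm$ converge in distribution.
By Proposition~\ref{prop:blind}, the corners indexed by $\mathcal K$ have the same limits for both signs.

We check that the $m\times m$ corners of $M_d^+$ and $M_d^-$ have different limits. Take $a_1,\dots,a_n$ imaginary and non-zero, and $a_{n+1}=\dots=a_m=0$.
For a Haar unitary $U$, any fixed collection of the variables $d|U_{kj}|^2$ converges to independent exponential variables of mean one. The points of $Y$ contribute $O(1/d)$ to the exponent in $I_i$. Thus
\begin{equation*}
	I_i\to\frac1D\prod_{k=1}^n\big(1-(i+1)a_k\big),\qquad D:=\prod_{j=0}^n\prod_{k=1}^n\big(1-(j+1)a_k\big).
\end{equation*}
By \eqref{eq:top} and \eqref{eq:divdiff},
\begin{equation*}
	\frac{Z_d^+(a)}{Z_d^+(0)}-\frac{Z_d^-(a)}{Z_d^-(0)}\to\frac{(\theta^+-\theta^-)(-1)^na_1\cdots a_n}{D\sum_i|\hat\omega_i|}\ne0.
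\end{equation*}

Finally, take $\epsilon$ small and spread the atoms of $\mu_\epsilon^\pm$ over short intervals. This gives weights $W_d^\pm$ with $|\psi_l(b;W_d^\pm)-Z_l^\pm(b)/Z_l^\pm(0)|\le1/d$ for $l\le2d$ and $|b|\le d$.
Their corners have the same limits as above. The sequence $W_N$ which alternates between $W_{d_N}^+$ and $W_{d_N}^-$ violates (b).
\end{proof}

\end{document}
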